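# From Orthogonal Vectors to Multiscale Graph Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance correlation of $n$ pairs of real numbers can be computed in $O(n\log n)$ time, while the algorithm for the Multiscale Graph Correlation (MGC) is quadratic. We prove that this gap cannot be closed, even approximately, unless the Orthogonal Vectors conjecture fails. Under that conjecture, no algorithm running in time $O(n^{2-\epsilon})$ approximates Sample MGC on univariate data to within a certain absolute constant, or locates its optimal scale to within a constant fraction of $n$. The exponent 2 is tight. In contrast, any single local correlation can be computed in $O(n\log n)$ time, and all local covariances can be approximated together in near-linear time. The lower bound comes from an unconditional construction that draws a maze inside the local correlation map of a univariate sample.

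## 1 Introduction

Suppose that $n$ pairs $(x_i,y_i)$ are observed and we wish to decide whether the two variables are independent. A useful statistic must respond to general dependence, and it must be computable at the sample size in hand.

Distance correlation [3] is defined through all pairwise distances, so it appears to need quadratic time. For univariate data, however, Huo and Székely [4] and Chaudhuri and Hu [5] compute it in $O(n\log n)$ time, which makes tests on millions of observations routine [6]. The Bergsma–Dassios rank statistic has likewise been brought down to near-linear time [7].

Shen, Priebe and Vogelstein [1] and Vogelstein et al. [2] extend distance correlation to MGC. They form a local correlation for every pair of neighborhood sizes, threshold the resulting map, and maximize over its largest connected region. Their algorithm takes $O(n^2\log n)$ time in fixed dimension, and they describe this cost as essentially that of distance correlation. It is natural to ask whether the univariate speedup carries over.

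Fine-grained complexity provides tools for a negative answer. Quadratic lower bounds are known for kernel methods [8], but they use a dimension that grows with $n$. Closer to our work are the bounds of Bringmann [9] and of Buchin, Ophelders and Speckmann [10] for Fréchet distances, which encode a search over pairs of vectors as connectivity in a planar diagram. We borrow that idea. The difficulty for MGC is that each cell of its diagram is a normalized sum over the whole sample, yet nearly $n^2$ cells must be controlled to precision $n^{-2}$.

In this paper we achieve that control and deduce that even a constant-error approximation of univariate MGC needs essentially quadratic time. We know of no earlier superlinear lower bound for MGC, conditional or otherwise.

Section 2 reviews MGC and gives the upper bounds. Section 3 states the lower bound, Section 4 constructs the data, and Section 5 concludes. Proofs are collected in the Appendix.

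## 2 Multiscale Graph Correlation for Univariate Data

### 2.1 Sample MGC Review

Let $N=n(n-1)$, and let $\hat E$ denote the mean of the off-diagonal entries of a matrix. At scale $k$, a *center* $j$ *sees* a *target* $i$ if $x_i$ is among the $k$ points nearest to $x_j$, counting $x_j$ itself. Put $A^k_{jj}=0$ and, for $i\ne j$,
$$A^k_{ij}=(|x_i-x_j|-m_j)\,\mathbf I(j\text{ sees }i),\qquad m_j=\frac1{n-1}\sum_i|x_i-x_j|.$$
Define $B^l$ from the $y$'s in the same way. The local covariance is
$$dCov^{k,l}=\frac{T(k,l)}N-\hat E(A^k)\hat E(B^l),\qquad T(k,l)=\sum_{i,j}A^k_{ij}B^l_{ji}.$$
The local variance at scale $k$ is $dCov^{k,k}$ of a sample with itself. The local correlation $dCorr^{k,l}$ is the covariance divided by the geometric mean of the two variances. It is set to zero if either variance is below a floor.

Write $\theta=dCorr^{n,n}$, and call a cell $(k,l)$ *significant* if $dCorr^{k,l}>\max\{\tau_n,\theta\}$. Sample MGC, denoted $c^*$, is the maximum local correlation in the largest connected region of significant cells. A maximizer $(k^*,l^*)$ is the estimated optimal scale. If that region has fewer than $2n$ cells, the output is $\theta$ at scale $(n,n)$.

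Our results hold for every threshold $\tau_n\le1/2$, with or without diagonal adjacency. The variance floor may be a fixed constant or the smallest positive local variance. Inputs are $O(\log n)$-bit integers on a word RAM, and no center has tied distances.

### 2.2 Fast Local Correlations

**Theorem 1.** *Consider univariate data with sample standard deviations $s_x,s_y$.*

**(a)** *Any one local covariance, variance or correlation can be computed in $O(n\log n)$ time.*

**(b)** *For $0<\delta\le1$, in $O(\delta^{-4}n\log n)$ time one can partition $[n]^2$ into $O(\delta^{-4})$ rectangles and give each a value within $\delta s_xs_y$ of every local covariance in it.*

**(c)** *Sample MGC and its optimal scale can be computed in $O(n^2)$ time.*

Part (a) adapts the partial-sum method of [4]. Part (c) is the algorithm of [1, 2] with a cheaper ranking step. Parts (a) and (b) suggest that MGC should at least be easy to approximate, but the choice of the largest connected region prevents this.

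## 3 Lower Bound for Sample MGC and the Optimal Scale

### 3.1 Orthogonal Vectors Review

In the *minimum inner product* problem we are given $u_1,\dots,u_M,v_1,\dots,v_M\in\{0,1\}^d$ and an integer $0\le t_0<d$. We must decide whether some $\langle u_i,v_j\rangle\le t_0$. Orthogonal Vectors (OV) is the case $t_0=0$.

**OV conjecture** (moderate dimension [12]). *For no $\epsilon>0$ can OV be solved in time $M^{2-\epsilon}d^{O(1)}$.*

This conjecture was originally supported by the Strong Exponential Time Hypothesis [11]. Refutations of that hypothesis, and of the 3SUM and hyperclique hypotheses, were announced in 2026; see [14–16]. We use none of them, and to our knowledge OV remains open. Its failure would give a relative saving in the exponent of hyperclique detection that is independent of the uniformity [13], whereas the savings in [15] depend on the uniformity. We need only the weaker assumption that minimum inner product has no such algorithm.

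### 3.2 Mazes

**Definition.** A *maze* consists of vectors $\phi_0,\dots,\phi_w,\psi_0,\dots,\psi_w\in\{0,1\}^D$ and an integer $0\le t\le D$, where consecutive $\phi$'s differ in at most one coordinate. The cell in column $r$ and row $r'$ is *open* if $\langle\phi_r,\psi_{r'}\rangle\le t$, and *closed* if $\langle\phi_r,\psi_{r'}\rangle\ge t+2$.

The maze is *passable* if a path of open cells joins column $0$ to column $w$. It is *blocked* if a path of closed cells joins row $0$ to row $w$. Paths use horizontal and vertical steps.

**Lemma 1.** *A minimum inner product instance can be converted in $O(Md^2)$ time into a maze with $w=O(Md)$ and $D=O(d)$. The maze is passable if the answer is yes and blocked otherwise.*

### 3.3 Main Result

The following theorem is unconditional.

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. From any maze one can construct a univariate sample of size $n=O((w+D)D)$ and an integer $k^\circ$, in $O(n\log^2n)$ time, such that $1/2<\theta<c^*<1$ and:*

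**(a)** *if the maze is passable, then $c^*\ge\theta+7\gamma$ and $k^*\le k^\circ$;*

**(b)** *if the maze is blocked, then $c^*\le\theta+5\gamma$ and $k^*\ge k^\circ+2\gamma n$.*

**Corollary 1.** *Let $0<\epsilon<1$. Suppose an $O(n^{2-\epsilon})$-time algorithm approximates either $c^*$ or $k^*/n$ to within $\gamma/2$ on every univariate sample. Then minimum inner product can be solved in $O(M^{2-\epsilon}d^4)$ time, and the OV conjecture is false.*

The reduction is deterministic, so the corollary also holds for randomized algorithms and the randomized conjecture. Embedding the line extends it to every fixed dimension.

## 4 Construction of the Sample

Let $K$ be a large integer, $\kappa=1/K$ and $\lambda=K^2$. In estimates concerning the construction, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$, uniformly in the maze. At the end $K$ is fixed, and running times treat it as a constant.

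By repeating the last vectors of the maze, assume $w\ge\lambda^9D$. Set
$$C=2D+3,\quad L=4\lambda wC,\quad g=\lambda L,\quad f=\lambda g,\quad n=\lambda f,\quad H=fL.$$

### 4.1 The Marginals

Both variables consist of the following clusters.

| Cluster | $P$ | $Q$ | $J^-$ | $J^+$ | $S$ | $F$ |
|---|---|---|---|---|---|---|
| Size | $n/2+f$ | $n/2-2f-3g$ | $g$ | $g$ | $g$ | $f$ |
| Location | $0$ | $1$ | $3/2$ | $s$ | $2s$ | half at each of $z\pm e$ |

Write $J=J^-\cup J^+$. A center at $x\ge0$ assigns to a target in $P$ the entry
$$\alpha(x)=x-\frac1{n-1}\sum_j|x-x_j|.$$

**Lemma 2.** *There are rationals $s=5/2+O(1/\lambda)$, $z=\lambda/2+O(1)$ and $e=4+O(1/\lambda)$, with $O(\log n)$ bits, such that*
$$\alpha(0)=-1,\qquad \alpha(s)=-\alpha(3/2)=:a,\qquad \sum_{j\notin P}\alpha(x_j)=0.\tag{1}$$
*Moreover, $a=(1+o(1))/\lambda$, $\alpha(1)=-2f/(n-1)$, $\alpha(2s)=O(1/\lambda)$ and $\alpha(z\pm e)=1+O(1/\lambda)$.*

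We break ties by moving each point by $\varepsilon\xi+\varepsilon^2\zeta$, where $1/\varepsilon$ is $n^{10}$ times a common denominator of the locations. The integers $\xi$ are as follows.

- The point in *position* $p$ of $P$ or $Q$ has $\xi=-p$.
- The $q$th point of $S$ has $\xi=4nq$.
- A point of $J^+$ has $\xi=(2b+1)n$ for a chosen integer $b\ge0$.
- All other points have $\xi=0$.

A center in $J^+$ then sees exactly $b$ points of $S$ before any point of $P$, and the rest of $S$ after all of $P$. In $X$ we always take $b=0$. In $Y$ we split $J^+$ into *classes* $c=0,\dots,C-1$, each of size at least $4w$, and take $b=3wc$.

For the $i$th point of a marginal, $\zeta$ is the binary expansion of $i$ read in base 3. These numbers contain no three-term progression, so no center has tied distances.

From now on, ranks come from the perturbed points and entries from the cluster locations. Where the variances exceed $1/5$, this changes a local correlation by $O(n^{-7})$, far less than every margin used below. A final rescaling makes the data integers and lifts these variances above any fixed floor.

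Let $k_0=|P|$ and $k_1=|P|+|Q|-\kappa n$, and call $\mathcal W=[k_0,k_1]^2$ the *window*. For $k_0\le k\le k_1$, a center in $P$ has entries $-1$ on the other points of $P$ and $0$ elsewhere. Any other center sees exactly the first $k-o$ positions of $P$, where its *offset* $o$ is
$$o_Q=|Q|+g,\quad o_J=|Q|+2g,\quad o_S=|Q|+3g,\quad o_F=|Q|+3g+f.$$
In $Y$, class $c$ has offset $o_J+3wc$. No center outside $P$ reaches the last $\kappa n$ positions.

### 4.2 The Pairing

The marginals are now fixed, and the maze is encoded in how they are paired. Superscripts denote index sets, so $i\in P^X$ means $x_i\in P$. An observation has *type* $(P,Q)$ if it lies in $P^X\cap Q^Y$, and similarly for other clusters. The pairing has two integer parameters, $0\le h\le w^2$ and $0\le\sigma\le2\kappa f$.

**Types.** In each variable, take all of $J$ and a fraction $\kappa$ of each of $Q$, $S$ and the two halves of $F$. Pair these with points of $P$ in the other variable. Pair everything else within its own cluster. A point of $P$ is *plain* if its type is $(P,P)$, and *special* otherwise. By (1),
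$$\sum_{j\in P^Y\setminus P^X}\alpha(x_j)=0,\tag{2}$$
and likewise with the variables exchanged.

**Ramps.** The step from $k-1$ to $k$ is made an *up step* by placing a type $(P,Q)$ point at position $k-o_Q$ of $P^X$. It is made a *down step* by placing a type $(P,F)$ point at position $k-o_F$. Steps in $l$ are defined symmetrically, and all remaining steps are *level*. With $\ell=2L/\lambda$, use these schedules from $k_0$ to $k_1$:

- For $k$: $5L$ up, $4\ell$ down, $w$ level, $2L$ up, then level until the final $3\ell$ steps, which are down.
- For $l$: $5L$ up, $w$ level, $\ell$ down, then level until the final $4\ell$ steps, which are down.

The runs of $w$ level steps start at $k^\circ=k_0+5L+4\ell$ and $l^\circ=k_0+5L$. They span the *box* that will hold the maze.

Define profiles $U(k)$ and $V(l)$ that vanish on the box, gain $1/L$ at each up step and lose $1/\ell$ at each down step. Their successive levels are
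$$U:\ -1,\ 4,\ 0,\ 2,\ -1,\qquad\qquad V:\ -5,\ 0,\ -1,\ -5.$$

**Tapes.** Assign to each class $c$ a function $\chi_c$ on $\{0,\dots,w\}$. Classes $0,1,2$ receive the constants $0,1,w$. Each coordinate $q\in[D]$ has an *on* class with $\chi(r')=-\psi_{r'}(q)$ and an *off* class with $\chi(r')=\psi_{r'}(q)$.

For each class $c$, reserve a *tape* of $3w$ consecutive positions of $P^Y$, of which that class sees exactly $w$ at scale $l^\circ$. These tapes are disjoint. Fill them with types $(J^+,P)$, $(J^-,P)$ and $(S,P)$, read as $+1$, $-1$ and $0$. Choose the symbols on tape $c$ so that the first $w+r'$ sum to $\chi_c(r')$ for $0\le r'\le w$, and all $3w$ sum to zero.

In $P^X$, reserve one tape of $4w$ positions, of which $J^X$ sees exactly $3w$ at scale $k^\circ$. Fill it with type $(P,J^+)$ points, choosing their classes as follows.

- Write $h=wh_1+h_2$ with $0\le h_2<w$. The first $3w$ positions hold $h_1$ points of class 2, $h_2$ of class 1, and an on point for each nonzero coordinate of $\phi_0$. The rest of them have class 0.
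- Position $3w+r$ holds the on or off point that changes $\phi_{r-1}$ into $\phi_r$, or a class 0 point if nothing changes.

**Remaining points.** The supply of each special type exceeds what is used above. Put the unused special points in the last positions of $P$; there are fewer than $\kappa n$ of them. Number the plain points in their $X$ order, and let their $Y$ order sort these numbers by residue modulo $\lceil\sqrt n\rceil$. Do the same for type $(Q,Q)$. Finally, perform the first $\sigma$ of a fixed list of disjoint *swaps*, each exchanging the $y$-values of a $(Q,Q)$ point and an $(F,F)$ point.

### 4.3 The Local Correlation Map

The first lemma describes the map coarsely. It shows that the swaps move the window across the threshold $\theta$, and that few cells outside the window are significant. Put $\beta=|F^X\cap F^Y|/f=1-\kappa-\sigma/f$ and $\omega=1-2\kappa$.

**Lemma 3.** *Uniformly in $h$ and $\sigma$:*

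**(a)** *On $\mathcal W$, the local variances are $1/2+O(1/\lambda)$, and $dCorr^{k,l}=(\omega^2+\beta^2)/2+O(1/\lambda)$.*

**(b)** *At scale $n$, the variances are $5/4+O(1/\lambda)$, and $\theta=(\omega^2+4\beta^2)/5+O(1/\lambda)$.*

**(c)** *Only $o(n^2)$ cells outside $\mathcal W$ are significant.*

The second lemma describes the window in detail. Call a step *early* if it ends by scale $k_0+8L$. All ramps except the two final ones are early.

**Lemma 4.** *On $\mathcal W$:*

**(a)** *The means $\hat E(A^k),\hat E(B^l)$ and both local variances are exactly constant.*

**(b)** *Uniformly, $T(k,l)=T(k^\circ,l^\circ)+H\{U(k)+V(l)+o(1)\}$. Each early up step increases $T$, and each early down step decreases it, by at least $f/2$.*

**(c)** *For $0\le r,r'\le w$,*
$$T(k^\circ+r,l^\circ+r')=T_0+a^2\big(h-\langle\phi_r,\psi_{r'}\rangle\big),$$
*where $T_0$ does not depend on $r$, $r'$ or $h$.*

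The map therefore has a small high peak to the left of the box and a large low plateau to its right. Once the box is aligned with $\theta$, a passable maze joins the two and a blocked maze separates them.

## 5 Conclusion

Under the OV conjecture, the time exponent of univariate Sample MGC is exactly 2, even when a constant error is allowed. The exponent for distance correlation, and for each local correlation, is 1.

The result has three limitations. It is conditional, it concerns worst-case samples, and the constant $\gamma$ is small. We do not determine the complexity on typical samples from a fixed smooth distribution, or that of deciding the permutation test.

For the design of methods, Theorem 1(b) shows that a plain maximum, taken over scales whose local variances are at least fixed multiples of $s_x^2$ and $s_y^2$, can be approximated in near-linear time. A scalable version of MGC can therefore keep the local correlations and replace the largest-region rule.

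## References

1. C. Shen, C. E. Priebe, J. T. Vogelstein. From distance correlation to multiscale graph correlation. *JASA* 115, 2020. arXiv:1710.09768.
2. J. T. Vogelstein, E. W. Bridgeford, Q. Wang, C. E. Priebe, M. Maggioni, C. Shen. Discovering and deciphering relationships across disparate data modalities. *eLife* 8, 2019.
3. G. J. Székely, M. L. Rizzo, N. K. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2007.
4. X. Huo, G. J. Székely. Fast computing for distance covariance. *Technometrics* 58, 2016.
5. A. Chaudhuri, W. Hu. A fast algorithm for computing distance correlation. *Comput. Statist. Data Anal.* 135, 2019.
6. C. Shen, S. Panda, J. T. Vogelstein. The chi-square test of distance correlation. *J. Comput. Graph. Statist.* 31, 2022.
7. C. Even-Zohar, C. Leng. Counting small permutation patterns. *SODA*, 2021.
8. A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NeurIPS*, 2017.
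9. K. Bringmann. Why walking the dog takes time. *FOCS*, 2014.
10. K. Buchin, T. Ophelders, B. Speckmann. SETH says: weak Fréchet distance is faster, but only if it is continuous and in one dimension. *SODA*, 2019.
11. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348, 2005.
12. J. Gao, R. Impagliazzo, A. Kolokolova, R. Williams. Completeness for first-order properties on sparse structures with algorithmic applications. *SODA*, 2017.
13. A. Abboud, K. Bringmann, H. Dell, J. Nederlof. More consequences of falsifying SETH and the orthogonal vectors conjecture. *STOC*, 2018.
14. J. Alman, B. Li, N. Pant, K. Pratt, R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082.
15. N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880.
16. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091.

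# APPENDIX

## A Proofs

### Theorem 1

**(a)** After sorting, the $k$ points seen by a center are consecutive. The center $x_j$ prefers $x_{(b+k)}$ to $x_{(b)}$ exactly when it exceeds their midpoint. Both ends of its block are thus nondecreasing in $x_j$, and one scan finds all blocks. It follows that the centers seeing a given target are also consecutive.

For fixed $j$, the indices $i$ contributing to $T(k,l)$ therefore lie in an axis-parallel rectangle. Split it at $(x_j,y_j)$ and omit $i=j$. On each piece the summand is
$$\big(\pm(x_i-x_j)-m_j\big)\big(\pm(y_i-y_j)-m'_i\big)$$
with fixed signs, where $m'_i$ is the mean distance in $Y$. This is a linear combination of $1,x_i,y_i,m'_i,x_iy_i,x_im'_i$ with coefficients depending on $j$.

A sweep with a binary indexed tree evaluates these $O(n)$ rectangle sums in $O(n\log n)$ time. Prefix sums give the mean distances and the matrix means. Variances are the case of two equal samples.

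**(b)** The function $E(k)=\hat E(A^k\circ A^k)$ is nondecreasing and at most $2s_x^2$. Each value takes $O(n)$ time by prefix sums. Binary search splits $[n]$ into $O(\delta^{-2})$ intervals on which $E$ varies by at most $\delta^2s_x^2/8$.

Within one interval, $A^k-A^{k'}$ has mean square $|E(k)-E(k')|$. By Cauchy–Schwarz, $|dCov^{k,l}-dCov^{k',l}|\le\delta s_xs_y/2$. Do the same for $l$, and apply (a) to one cell of each rectangle.

**(c)** Merging the points to the left and right of each center gives all ranks in $O(n^2)$ time. Add each product $A^n_{ij}B^n_{ji}$ to the cell indexed by its two ranks, and take two-dimensional prefix sums. Means and variances are handled similarly. A graph search finds the regions. ∎

### Lemma 1

Duplicate every coordinate and put $t=2t_0$, so each $\langle u_i,v_j\rangle$ is at most $t$ or at least $t+2$. Prepend three blocks of $t+2$ coordinates each.

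Start the $\phi$'s at $(\mathbf1,\mathbf0,\mathbf1,u_1)$ and change one coordinate at a time. First turn off the first block. Then move the last part through $u_1,\ u_1\vee u_2,\ u_2,\dots,u_M$. Finally turn on the second block. The last part always dominates some $u_i$.

Start the $\psi$'s with the *wall* $(\mathbf0,\mathbf0,\mathbf1,0)$, whose row is closed. For each $j$, append
$$(\mathbf0,\mathbf1,\mathbf0,0),\qquad(\mathbf0,\mathbf0,\mathbf0,v_j),\qquad(\mathbf1,\mathbf0,\mathbf0,0),$$
followed by another wall. Equalize the lengths by repeating last vectors.

Suppose $\langle u_i,v_j\rangle\le t$. Follow the first of the three rows for $j$ from column $0$ to the column $(\mathbf0,\mathbf0,\mathbf1,u_i)$. Cross the second row there, and follow the third to column $w$. This path is open.

If there is no such pair, the second row of every triple is entirely closed. The first row is closed in column $w$, and the third in column $0$. These cells join consecutive walls, so the maze is blocked. ∎

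### Lemma 2

The condition $\alpha(0)=-1$ says that $\sum_jx_j=n-1$. Given this, the identity $|x-x_j|=x+x_j-2\min(x,x_j)$ yields
$$(n-1)\alpha(x)=-x-(n-1)+2\sum_j\min(x,x_j).$$
For $1\le x\le6$, the right side equals
$$1-x+2f(x-2)+2g\{\min(x,3/2)+\min(x,s)+\min(x,2s)-3\}.$$
The second equation of (1) therefore holds with
$$s=\frac{5f-1/2}{2f+4g-1},\qquad a=\frac{f-3g+1/2}{n-1}.$$
The claims about $\alpha(1)$ and $\alpha(2s)$ follow too. Define $z$ by $fz=n-1-|Q|-g(3/2+3s)$, which gives the first equation and $z=\lambda/2+O(1)$. Next,
$$\alpha(z+e)=1-\frac{z+e}{n-1},\qquad\alpha(z-e)=1-\frac{z-e+2fe}{n-1}.$$
The third equation becomes
$$f^2e=f(4f+6g-1-z)+g(n-1)\alpha(2s).$$
Its solution is $e=4+O(1/\lambda)$, so the clusters are ordered as assumed. ∎

### Lemma 3

For $f\le k\le k_1$, no center outside $F$ sees $F$, and every center in $F$ sees all of $F$. By Lemma 2, the off-diagonal entries of $A^k$ are as follows.

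- On $F\times F$ they equal $-z+O(1)$. All others are $O(1)$.
- Within $P$ and within $Q$, seen entries equal $-1+O(1/\lambda)$.
- Between $P$ and $Q$ they are $O(1/\lambda)$.

The same holds for $B^l$. Only a fraction $O(1/\lambda)$ of the points lie outside $P\cup Q$. Also $zf/n=1/2+O(1/\lambda)$ and $zf^2/n^2=O(1/\lambda)$. In parts (a) and (b), equalities hold up to $O(1/\lambda)$.

**(a)** Both matrix means are $-1/2$. Pairs that share one of the clusters $P,Q$ in each variable contribute
$$2\Big(\frac{1-\kappa}2\Big)^2+2\Big(\frac\kappa2\Big)^2=\frac{1+\omega^2}4$$
to $T/N$. Pairs in $F^X\cap F^Y$ contribute $\beta^2/4$. The covariance is thus $(\omega^2+\beta^2)/4$. The same calculation for a sample with itself has $\omega=\beta=1$ and gives the variances.

**(b)** Write $A^n=A_0+zR$, where
$$R_{ij}=\mathbf I(i\in F^X)\{1-2\,\mathbf I(j\in F^X)\}\qquad(i\ne j).$$
Then $A_0$ has bounded entries. Write $B^n=B_0+zR'$ similarly, and expand $T(n,n)/N$ into four terms.

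The term from $A_0$ and $B_0$ is $(1+\omega^2)/4$, as in (a). The term from $R$ and $R'$ is $(1-2\beta)^2/4$. Columns of $B^n$ sum to zero, so column $i$ of $B_0$ sums to $-zf\{1-2\,\mathbf I(i\in F^Y)\}+O(z)$. Summing over $i\in F^X$ shows that the term from $R$ and $B_0$ is $-(1-2\beta)/4$. The remaining term is the same.

Both means vanish, so the covariance is $\omega^2/4+\beta^2$. Taking $\omega=\beta=1$ gives the variances.

**(c)** It suffices to consider $f\le k,l\le k_1$, since only $o(n^2)$ cells are excluded. Put $\rho=\min(1,2k/n)$ and $\rho'=\min(1,2l/n)$. The means are $-\rho/2+o(1)$ and $-\rho'/2+o(1)$.

Sorting by residues has the following effect. Among $n'$ points, an interval $I$ of the $X$ order and an interval $I'$ of the $Y$ order share $|I||I'|/n'+O(\sqrt n)$ points. Apply this to the targets that $j$ sees in $X$ and the centers that see $j$ in $Y$. Both are intervals, by the proof of Theorem 1. Special points and swaps involve only $o(n)$ observations. Summing over $j$, each of $P$ and $Q$ contributes $\rho\rho'/4+o(1)$ to $T/N$. The cluster $F$ contributes $1/4+o(1)$, so
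$$dCov^{k,l}=(1+\rho\rho')/4+o(1).$$

For the variances, consider $P$ or $Q$ and let $k'$ be the smaller of $k$ and its size. Order its points by increasing distance to their $k'$th nearest point. The $i$th point sees at least $k'-i$ later points of the cluster, and each of them sees it. Hence at least $k'(k'-1)$ ordered pairs see each other. The variance is therefore at least $\rho^2/2+1/4-\rho^2/4-o(1)$, and
$$dCorr^{k,l}\le\frac{1+\rho\rho'}{\sqrt{(1+\rho^2)(1+\rho'^2)}}+o(1).$$
Since $\theta=1-o(1)$, significance forces $|\rho-\rho'|=o(1)$. Only $o(n^2)$ cells outside $\mathcal W$ satisfy this. ∎

### Lemma 4

**(a)** At step $k$, each center $j\notin P^X$ gains one entry $\alpha(x_j)$, at a target $i(j)\in P^X$. No other entry changes. The new entries sum to zero by (1), and their transposed entries are zero. Thus neither the mean nor the variance changes. The same holds in $Y$.

**(b)** If $i$ is plain, then $B^l_{ji}=-\mathbf I(j\in P^Y)$. Adding the zero sum (2) to the increment of $T$ gives
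$$T(k,l)-T(k-1,l)=\sum_{j\notin P^X:\ i(j)\text{ special}}\alpha(x_j)\big\{B^l_{j,i(j)}+\mathbf I(j\in P^Y)\big\}.\tag{3}$$
There is a symmetric formula for steps in $l$. The total contribution of one special target to these increments, split by the centers that reach it, is as follows.

| Target | Centers in $Q$ | Centers in $F$ | Centers in $J\cup S$ |
|---|---|---|---|
| up | $(1+o(1))f$ | $o(f)$ | $o(f)$ |
| down | $O(f)$ | $-(1+o(1))\lambda f/2$ | $o(f)$ |
| tape | $O(f)$ | $O(f)$ | $o(f)$ |

To verify the table, note that $\alpha$ sums to $-(1+o(1))f$ over $Q$ and to $(1+o(1))f$ over $F$, while $|\alpha|$ sums to $o(f)$ over $J\cup S$. All but a fraction $O(\kappa)$ of $Q$ and of $F$ are paired within their own cluster.

For an up target, the braces in (3) equal $-1+o(1)$ at type $(Q,Q)$ and $0$ at type $(F,F)$. For a down target, they equal $-z+O(1)$ when $j\in F^Y$. In every other case they are bounded. The swapped centers of type $(Q,F)$ contribute $O(\sigma z/\lambda)=o(f)$ to a down target. This proves the table.

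There are $O(L)$ up targets and $O(L/\lambda)$ down and tape targets. Summing the table, and using $\ell\lambda f/2=H$, gives the uniform formula.

During early steps, the centers in $F$, $S$, $J$ and $Q$ move through four zones of $P$, in increasing order of position. Each zone has length at most $9L$, and they are disjoint because $g=\lambda L$. The special points in the $F$ zone are the early down targets, and those in the $Q$ zone are the up targets. The $J$ zone contains the tapes, and the $S$ zone has no special points. So $Q$ meets special targets only at up steps, and $F$ only at down steps. The table now gives the signs of the early steps.

**(c)** Let
$$G(k,l)=\sum_{i\in J^Y,\ j\in J^X}A^k_{ij}B^l_{ji},$$
and consider the cell $(k^\circ+r,l^\circ+r')$. The members of $J^Y$ seen by $J^X$ are the first $3w+r$ points of the $X$ tape. Such a point of class $c$ sees the first $w+r'$ positions of its own $Y$ tape. It sees each other tape entirely or not at all, and complete tapes sum to zero. It therefore contributes $a^2\chi_c(r')$, and
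$$G=a^2\big(h-\langle\phi_r,\psi_{r'}\rangle\big).$$

Within the box, only centers in $J$ meet special targets, and all of them do. The indicator terms in (3) cancel, because $\alpha$ sums to zero over $J$. For a step in $k$, what remains is exactly the increment of $G$. For a step in $l$, there are also targets of type $(S,P)$. These contribute zero, because as centers in $X$ they have not reached any member of $J^Y$. Hence $T_0=T-G$ is constant on the box.

Changing $h$ only exchanges the $X$ positions of type $(P,J^+)$ points among the tape and the last positions. Outside $G$, this affects only terms $A^k_{ij}B^l_{ji}$ with $j\in Q^X$, since $S$ and $F$ have not reached the tape. In those terms $B^l_{ji}=a-1$ if $j\in Q^Y$. Otherwise $j$ lies in $F^Y$, in the $Q$ zone of $P^Y$, or among its last positions, so $B^l_{ji}=0$. These values do not depend on the class of $i$. Thus $T_0$ does not depend on $h$. ∎

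### Theorem 2

**(i) Aligning the box with the threshold.** By Lemma 3(b), $1/2<\theta\le1-\kappa$. By Lemma 4(a), there is a number $T_\theta$ such that, on $\mathcal W$,
$$dCorr^{k,l}-\theta=\frac{T(k,l)-T_\theta}{Nv},$$
where $v=1/2+o(1)$ is the geometric mean of the variances. Put $\Delta(\sigma)=T_\theta-T_0$. It does not depend on $h$, because $\theta$ depends only on the paired cluster locations. Since $G/N=O(1/\lambda)$, Lemma 3 gives
$$\frac{\Delta(\sigma)}{Nv}=\frac3{10}(\beta^2-\omega^2)+O(\kappa^2).$$
This equals $3\kappa/5+O(\kappa^2)$ at $\sigma=0$, and $-3\kappa/5+O(\kappa^2)$ at $\sigma=2\kappa f$.

One swap alters two rows and two columns of each $B^l$, and all entries are $O(\lambda)$. It therefore changes $\Delta$ by $O(\lambda^2n)$. Theorem 1(a) and Lemma 4(c), applied with $h=0$, give an estimate $\tilde\Delta$ with error $O(n^{-5})$. Bisection finds $\sigma$ with $0\le\tilde\Delta=O(\lambda^2n)$ in $O(n\log^2n)$ time.

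Let $h$ be $t+1$ plus the integer nearest to $\tilde\Delta/a^2$. Then $h=O(\lambda^8wD)$, so $h\le w^2$ as required. By Lemma 4(c), open cells have $T-T_\theta\ge a^2/3$, and closed cells have $T-T_\theta\le-a^2/3$. Open cells are thus significant, and closed cells are not.

**(ii) The largest region.** On the box, $|T-T_\theta|\le a^2(D+2)=o(H)$. Put $\gamma=\lambda^{-4}=H/n^2$. Lemma 4(b) gives, uniformly on $\mathcal W$,
$$dCorr^{k,l}=\theta+2\gamma\{U(k)+V(l)+o(1)\}.\tag{4}$$
On the boundary of $\mathcal W$ we have $U+V\le-1$, so no significant region crosses it.

The plateau where $U=2$ and $V=-1$, above and to the right of the box, is significant and has $(1/4-o(1))n^2$ cells. Only $o(n^2)$ cells of $\mathcal W$ lie outside it. By Lemma 3(c), the region $\mathcal R$ containing the plateau is the unique largest region. It has more than $2n$ cells, and (4) gives $\theta<c^*\le\theta+9\gamma<1$.

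**(iii) A passable maze.** Extend an open path horizontally from both ends. By Lemma 4(b), $T$ increases as we move right until $U=2$, and as we move left until $U=4$. From the right end, move vertically to the plateau through cells with $U+V\ge1$.

Thus $\mathcal R$ contains a cell with $U+V=4$, and $c^*=\theta+(8+o(1))\gamma$. Every maximizer has $U=4-o(1)$, so $k^*\le k^\circ$.

**(iv) A blocked maze.** Extend a closed path vertically from both ends to the boundary of $\mathcal W$. Moving downward, $T$ decreases at every step. Moving upward, it decreases for $\ell$ steps, after which $U+V\le-1$. The extended path contains no significant cell. It uses only horizontal and vertical steps, so it separates the plateau from all cells of $\mathcal W$ with $k<k^\circ$ under either notion of adjacency.

Therefore $U+V\le2$ on $\mathcal R$. Equality is attained, since cells with $U=2$ and $V=0$ to the right of the box connect vertically to the plateau. So $c^*=\theta+(4+o(1))\gamma$. Every maximizer has $U=2-o(1)$, and hence $k^*\ge k^\circ+L\ge k^\circ+2\gamma n$.

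Fixing $K$ sufficiently large completes the proof. ∎

### Corollary 1

Lemma 1 and Theorem 2 give a sample of size $n=O(Md^2)$. Compute $\theta$ by Theorem 1(a). Then compare the approximation of $c^*$ with $\theta+6\gamma$, or that of $k^*/n$ with $k^\circ/n+\gamma$. Either comparison decides the instance, in total time $O(n^{2-\epsilon})=O(M^{2-\epsilon}d^4)$. ∎
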